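# Symretopes of small transitive groups have no compact extended formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** The symretope of a permutation group $\Gamma\le\mathcal S_n$ is the convex hull of the binary vectors that are lexicographically maximal in their orbit. We prove that if $n$ is large, $\Gamma$ is transitive, and $(\log\log|\Gamma|)^2\le(\log n)/2000$, then its extension complexity is at least $2^{n^{1/60}}$, for every order of the variables. This covers all transitive groups of quasi-polynomial order. Consequently, the symmetric and alternating groups are the only 2-transitive groups of large degree whose symretopes have compact extended formulations. Moreover, groups of quasi-polynomial order admit formulations of size $2^{n^{o(1)}}$, for a suitable variable order, exactly if their orbits on the variables have length $n^{o(1)}$. For the cyclic group with its natural order, we show that the extension complexity lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$ and that linear optimization is $\mathcal{NP}$-hard. This answers a question of Hojny and Pfetsch.

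**Mathematics Subject Classification** 90C09 · 90C57 · 52B12 · 20B05

## 1 Introduction

A symmetric binary program contains many equivalent copies of each solution, and branch-and-bound may have to examine all of them. A standard remedy is to keep only the lexicographically largest copy.

To be precise, let a group $\Gamma\le\mathcal S_n$ act on $\{0,1\}^n$ by permuting coordinates. Hojny and Pfetsch [10] introduced the *symretope* $\mathrm S(\Gamma)$, the convex hull of the lexicographic maxima of all orbits. It is the strongest convex model of this remedy that uses only the group. They described it completely for symmetric and alternating groups and for wreath products of symmetric groups. For every group of polynomial order, they found an efficiently separable IP-formulation. Their general extended formulation, however, has size $O(n^{|\Gamma|})$. They left open whether a small one exists even for the cyclic group.

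This raises the question for which groups the convex hull is tractable, and whether a clever order of the variables helps. Small groups are the natural candidates, because lexicographic maximality can be tested by enumerating the group. We show that they fail as soon as they have one long orbit, regardless of their structure and of the variable order. Our main result, Theorem 2, gives the lower bound $2^{n^{1/60}}$ for every transitive group of large degree with $(\log\log|\Gamma|)^2\le(\log n)/2000$. Some bound on $|\Gamma|$ is necessary, since $\mathrm S(\mathcal S_n)$ is a simplex.

We proceed as follows. Section 2.1 isolates the source of hardness, a polytope expressing that one word is the largest of several words. Section 2.2 treats the cyclic group directly and derives the consequences of Theorem 2 for primitive and intransitive groups. The proof of the theorem has two parts. In Sect. 3, we construct a word whose copies in general position can be recombined by $\Gamma$ only in a controlled way. In Sect. 4, we use such copies to embed the hard polytope.

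**Literature overview.** Symretopes are defined by the inequalities of Friedman [9] and generalize the orbitopes of Kaibel and Pfetsch [12]. Compact extended formulations for orbitopes are due to Faenza and Kaibel [7] and Kaibel and Loos [11]. Van Doornmalen and Hojny [6] developed propagation algorithms for classes of cyclic groups, and Verschae et al. [18] studied the geometry of other fundamental domains.

On the negative side, Babai and Luks [2] proved that finding the lexicographic maximum of an orbit is $\mathcal{NP}$-hard. Luks and Roy [14] studied the size of Boolean formulas for lexicographic maximality, and Anders et al. [1] found conditional barriers for complete symmetry breaking in matrices and graphs. These results concern particular families of groups of superpolynomial order. Our bound is unconditional and holds for every group in its range. It rests on the lower bound for the correlation polytope by Fiorini et al. [8], in the form proved by Kaibel and Weltge [13].

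Three of our tools have well-known precursors. The components in Sect. 3.1 are analogous to the strong components of Benczúr and Karger [4]. The successive bases in Sect. 3.4 are analogous to the forest decompositions of Nagamochi and Ibaraki [16]. Finally, it is classical that a random subset destroys the symmetries of a small group.

## 2 Symretopes and extended formulations

Logarithms are binary. We identify a vector $x\in\{0,1\}^n$ with a word and with its support in $[n]$. The word that $\tau\in\Gamma$ *reads* in $x$ is $\tau^{-1}x=\{j:\tau(j)\in x\}$, and we think of the position $j$ as time. We write $\succeq$ for the lexicographic order, and $\succeq_e$ and $=_e$ for comparisons of the first $e$ letters. Note that $x\supseteq x'$ implies $x\succeq x'$.

The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear extended formulation of a polytope $P$. It does not increase when passing to a face or an affine image. By Balas [3], $\mathrm{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\mathrm{xc}(P_i)+1)$.

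**Definition 1** For $\Gamma\le\mathcal S_n$ and $e\in[n]$, the *truncated symretope* is
$$\mathrm S^e(\Gamma):=\operatorname{conv}\{x\in\{0,1\}^n: x\succeq_e\tau^{-1}x\ \ \forall\,\tau\in\Gamma\}.$$
The *symretope* is $\mathrm S(\Gamma):=\mathrm S^n(\Gamma)$.

**Theorem 2** *Let $n$ be sufficiently large, and let $\Gamma\le\mathcal S_n$ be transitive with $(\log\log|\Gamma|)^2\le(\log n)/2000$. Then $\mathrm{xc}(\mathrm S(\Gamma))\ge2^{n^{1/60}}$.*

Reordering the variables replaces $\Gamma$ by a conjugate. Thus, the theorem holds for every variable order.

### 2.1 A hard polytope

The inequality $\sum_{j\le e}2^{-j}(x_j-x_{\tau(j)})\ge0$ is valid for $\mathrm S^e(\Gamma)$ and for $\mathrm S(\Gamma)$. Hence, the condition $\tau^{-1}x=_ex$ defines a face of both polytopes.

**Lemma 3** *We have $\mathrm{xc}(\mathrm S^e(\Gamma))\le|\Gamma|\,(\mathrm{xc}(\mathrm S(\Gamma))+1)$.*

*Proof* The vertices of $\mathrm S^e(\Gamma)$ are the words $\tau^{-1}x$, where $x$ is a vertex of $\mathrm S(\Gamma)$ and $\tau^{-1}x=_ex$. So $\mathrm S^e(\Gamma)$ is the convex hull of $|\Gamma|$ permuted faces of $\mathrm S(\Gamma)$. □

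Our lower bounds come from the polytope
$$M_m:=\operatorname{conv}\{(y^0,\dots,y^m): y^i\in\{0,1\}^m,\ y^0\succeq y^i\ \ \forall\,i\in[m]\}.$$
The *correlation polytope* $\operatorname{conv}\{zz^\top:z\in\{0,1\}^k\}$ has extension complexity at least $1.5^k$, see [13].

**Lemma 4** *For even $m$, a face of $M_m$ maps affinely onto the correlation polytope with $k=m/2$. In particular, $\mathrm{xc}(M_m)\ge1.5^{m/2}$.*

*Proof* Write $y=y^0$, and define
$$c_i:=\sum_{j\ne i}4^{-j}(y_j-y^i_j),\qquad \ell_i:=\sum_{j>i}4^{-j}(1-y_j).$$
Every vertex satisfies
$$c_i\ge-y_i\ell_i.\tag{1}$$
Indeed, $c_i=0$ if $y^i=y$, and $c_i>0$ if the first difference is at a position other than $i$. If it is at $i$, then $y_i=1$ and $c_i\ge-\ell_i$. These cases also show that equality in (1) implies $y^i_j=\max\{y_i,y_j\}$ for all $j>i$. For every $y$, equality is attained: take $y^i=y$ if $y_i=0$, and $y^i=(y_1,\dots,y_{i-1},0,1,\dots,1)$ otherwise.

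For odd $i$, let $W=4^{-i-1}$ and $s=y_i+y_{i+1}$. By (1),
$$c_i+c_{i+1}+\ell_{i+1}+Wy_i-\tfrac W2(s-1)\ \ge\ Wy_iy_{i+1}-(s-1)\big(\ell_{i+1}+\tfrac W2\big).$$
Since $0\le\ell_{i+1}\le W/3$, the right-hand side is zero for $s=1$ and positive for $s\in\{0,2\}$. The left-hand sides are affine functions, so their common zero set is a face. On its vertices, $(y_i)_{i\text{ odd}}$ takes all binary values, and $y_iy_j=y_i+y_j-y^i_j$ for $i<j$. □

### 2.2 Examples

#### 2.2.1 The cyclic group

Let $\mathcal C_n$ be generated by $(1,2,\dots,n)$. For this group, $M_m$ can be embedded by hand.

**Proposition 5** *We have $2^{\Omega(\sqrt n)}\le\mathrm{xc}(\mathrm S(\mathcal C_n))\le2^{O(\sqrt{n\log n})}$. Linear optimization over $\mathrm S(\mathcal C_n)$ is $\mathcal{NP}$-hard.*

*Proof* Let $m$ be the largest even integer with $(m+1)(2m+5)\le n$. For $y\in\{0,1\}^m$ and a bit $b$, let $B(y,b)=110\,y_10\,y_20\cdots y_m0\,b0$. Consider the words
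$$B(y^0,1)\,B(y^1,0)\cdots B(y^m,0)\,0\cdots0.$$
Only rotations to the start of a block begin with $11$. Hence, such a word is lexicographically maximal if and only if $y^0\succeq y^i$ for all $i$. Thus, $M_m$ is a face of $\mathrm S(\mathcal C_n)$, and Lemma 4 gives the lower bound. The faces involved are defined by explicit inequalities of polynomial encoding length. Penalizing their slacks reduces optimization over the correlation polytope, which includes the maximum cut problem, to optimization over $\mathrm S(\mathcal C_n)$.

For the upper bound, we use the fundamental theorem of necklaces [5], with the order of the alphabet reversed. It says that $x$ is lexicographically maximal if and only if $x=x_1f_1\cdots f_kh$, where

- each $f_i$ equals $x_1\cdots x_{c-1}0$ for some $c$ with $x_c=1$,
- $h$ is a prefix of $x$, and $n-|h|$ divides $n$.

Let $q=\lceil\sqrt{n\log n}\rceil$. Fix the first $q$ letters, the length of $h$, and the endpoints of all factors $f_i$ longer than $q$. There are at most $2^qn^{2n/q+O(1)}$ choices. The long factors and $h$ consist of constants and copies of earlier letters. Each gap between them is a concatenation of known short factors, so its possible contents are described by a path polytope of polynomial size. The prescribed prefix and the conditions $x_c=1$ define a face of an affine image of the product of these polytopes. Balas' bound completes the proof. □

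#### 2.2.2 Primitive groups

**Corollary 6** *Let $n$ be sufficiently large and $\Gamma\le\mathcal S_n$.*

(a) *If $\Gamma$ is 2-transitive, then either $\mathcal A_n\le\Gamma$ and $\mathrm S(\Gamma)$ is a simplex, or $\mathrm{xc}(\mathrm S(\Gamma))\ge2^{n^{1/60}}$.*

(b) *The same lower bound holds if $\Gamma$ is primitive, except possibly if $\mathcal A_k^r\le\Gamma\le\mathcal S_k\wr\mathcal S_r$ acts on $r$-tuples of $j$-subsets of $[k]$ for some $j,k,r$.*

*Proof* The simplex is described in [10, Prop. 15]. All other 2-transitive groups have order $n^{O(\log^2n)}$ by Pyber [17]. Apart from four Mathieu groups and the exceptions in (b), primitive groups have order at most $n^{1+\log n}$ by Maróti [15]. Apply Theorem 2. □

#### 2.2.3 Intransitive groups

**Corollary 7** *Let $d$ be the largest length of an orbit of $\Gamma$ on $[n]$.*

(a) *If $d$ is sufficiently large and $(\log\log|\Gamma|)^2\le(\log d)/2000$, then $\mathrm{xc}(\mathrm S(\Gamma))\ge2^{d^{1/60}}$ for every variable order.*

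(b) *For some variable order, $\mathrm{xc}(\mathrm S(\Gamma))\le n\,2^{d+\lceil\log|\Gamma|\rceil^2}$.*

*Hence, a sequence of groups of order $2^{(\log n)^{O(1)}}$ has variable orders with $\mathrm{xc}(\mathrm S(\Gamma))=2^{n^{o(1)}}$ if and only if $d=n^{o(1)}$.*

*Proof* Fixing all variables outside one orbit to zero yields the symretope of the induced transitive group. This proves (a).

For (b), list the orbits $O_1,O_2,\dots$ consecutively. A word $x$ is maximal if and only if each $x\cap O_i$ is maximal under the subgroup stabilizing $x\cap O_1,\dots,x\cap O_{i-1}$. These words correspond to paths in a layered digraph whose nodes in each layer are subgroups. Every node has at most $2^d$ outgoing arcs, and every subgroup is generated by at most $\log|\Gamma|$ elements. The path polytope has the claimed size. □

## 3 Rigid words

For the cyclic group, we placed competing words next to each other and marked their beginnings. In general, a permutation may assemble the word it reads from parts of several competitors. The aim of this section is to control these parts.

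From now on, $\Gamma$ satisfies the assumptions of Theorem 2. Set
$$g:=\lceil\log|\Gamma|\rceil,\qquad T:=\lfloor n^{1/10}\rfloor,\qquad H:=[T],\qquad w:=\lfloor\sqrt T\rfloor.$$
Since $g\ge\log n$, we may assume that $g$ exceeds any given constant. The assumption on $|\Gamma|$ gives
$$g^{10\log g}\le T^{1/10}.\tag{2}$$
We use both facts freely. A *translate* of $X\subseteq[n]$ is a set $\sigma X$ with $\sigma\in\Gamma$, and $X$ is *short* if it lies in a translate of $H$. Expectations refer to a uniformly random $\sigma\in\Gamma$. By transitivity, every point lies in $\sigma H$ with probability $T/n$.

### 3.1 Solid sets

For $\lambda>1$, $X\subseteq[n]$, and $b\in[n]$, define
$$f_X(\sigma):=\lambda^{|\sigma H\cap X|}-1,\qquad\psi(X):=\sqrt n\;\mathbb E f_X,\qquad\omega(b,X):=\sqrt n\;\mathbb E\big[\mathbf 1_{b\in\sigma H}\,f_X\big].$$
Both $\psi$ and $\omega$ are $\Gamma$-invariant and monotone in $X$. Choose $\lambda$ such that $\psi(H)=1$.

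If $|X|\le T$, then $\sigma H$ meets $X$ with probability at most $T^2/n$, so $\psi(X)\le T^{-3}(\lambda^{|X|}-1)$. Thus, $\lambda^T\ge2$. The term $\sigma=\mathrm{id}$ in $\psi(H)$ shows $\lambda^T\le2^g$. Consequently,
$$\frac1{2T}\le\lambda-1\le\frac gT,\qquad\text{and}\qquad\psi(X)\le T^{-3}\ \text{ if }|X|\le T/g.\tag{3}$$
Adding a point $b$ to $X$ increases $\psi$ by $(\lambda-1)(T/\sqrt n+\omega(b,X))$. Hence, for short $X$, $X'\subseteq X$, and every $b$,
$$\omega(b,X)-\omega(b,X')\le\psi(X)-\psi(X')\le\frac{2g}T\,|X\setminus X'|.\tag{4}$$
For disjoint sets, let
$$\Delta(X,X'):=\psi(X\cup X')-\psi(X)-\psi(X')=\sqrt n\;\mathbb E[f_Xf_{X'}].$$
This is monotone in both arguments, and $\Delta(\{b\},X)=(\lambda-1)\,\omega(b,X)$.

A set with at least two points is *$\theta$-solid* if $\Delta(X,X')\ge(\lambda-1)\theta$ for each of its partitions into nonempty parts $X,X'$. The *$\theta$-components* of a set are its maximal $\theta$-solid subsets. Finally, define
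$$\Phi(X):=\max\Big\{\frac12,\ \max_{\varnothing\ne X'\subseteq X}\frac{T^2\psi(X')}{|X'|^2}\Big\},\qquad\theta_0:=\frac1{2g^2},\qquad\beta:=\frac{2g^3}T.$$
The function $\Phi$ is monotone and $\Gamma$-invariant, and $\Phi(H)\ge1$.

**Lemma 8** *Let $X$ be short and $\theta_0/2\le\theta\le\theta_0$.*

(a) *The $\theta$-components of $X$ are disjoint, and each has more than $T/g$ points.*

(b) *Let $P$ be $\theta$-solid. Then $\omega(b,P)\ge\theta$ for all $b\in P$. Conversely, $\omega(b,P)\ge\theta$ implies that $P\cup\{b\}$ is $\theta$-solid.*

(c) *$\Phi(X)$ is the maximum of $1/2$ and the values of $\Phi$ on the $\theta$-components of $X$. Deleting a point from $X$ decreases $\Phi$ by at most $\beta$.*

*Proof* Part (b) follows from the formula for $\Delta(\{b\},\cdot)$ and monotonicity. A partition of the union of two intersecting solid sets splits one of them, so the union is solid. A solid set has $\psi\ge\theta$ by (b). Now (3) gives (a).

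For (c), let $X'$ attain $\Phi(X)>1/2$. Then $|X'|>T/g$ by (3). For every partition of $X'$ into nonempty sets $X_1,X_2$, maximality gives
$$\Delta(X_1,X_2)\ge\frac{|X_1||X_2|}{T^2}\ge\frac1{2gT}\ge(\lambda-1)\theta_0.$$
So $X'$ lies in a component. By (4), deleting a point of $X'$ lowers $T^2\psi(X')/|X'|^2$ by at most $\beta$. □

### 3.2 Slots

We next find a time interval in which the components of the prefixes neither appear nor merge, while one of them grows.

**Proposition 9** *There are times $t$ and $L=t+w\le T$ and a set of fewer than $g$ indices, called* slots*, with the following properties. For each slot $s$, there are sets*
$$Q_s\subseteq P_s\subseteq[L],\qquad Q_s\subseteq A_s\subseteq[t],\qquad\Omega_s\subseteq[n]\setminus[t],\qquad U_s\supseteq P_s.$$
*The sets $U_s$ are pairwise disjoint, $|\Omega_s|\le4g^2T$, and for all slots $s,p$ and all $\sigma\in\Gamma$:*

(a) *$Q_s$ is $(\theta_0/2)$-solid. If $\sigma Q_s\subseteq[L]$, then $\sigma Q_s\subseteq P_{s'}$ for some slot $s'$.*

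(b) *If $|\sigma Q_s\setminus A_p|\le2w$, then $\sigma P_s\subseteq A_p\cup\Omega_p$ and $(\sigma^{-1}\Omega_p)\cap[L]\subseteq U_s$.*

(c) *One fixed slot $s^*$ satisfies $|\sigma P_{s^*}\setminus A_p|\ge w/g^4$.*

*Proof* For $0\le j\le T$, let $\theta_j:=\theta_0-j/(4g^2T)$. Call the $\theta_j$-components of $[j]$ the *components at time $j$*. Each is contained in a component at time $j+1$.

An *event* occurs at time $j$ if some component at that time contains either none or several of the components at time $j-1$. A component of the first kind is disjoint from all earlier ones. By Lemma 8(a), there are thus fewer than $2g$ events. Let $N(j)$ be the total size of the components at time $j$, plus $T$ times the number of events up to $j$. Then $N$ is nondecreasing and at most $3gT$.

Let $\alpha:=g^{-15}$, and define the *score* $\mathrm{sc}(X):=\Phi(X)+\alpha|X|/T$. Let $\mu(j)$ be the maximum of $1/2$ and the scores of the components at time $j$. Then $\mu(j)\ge\Phi([j])$, and we claim that
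$$\mu(j+1)-\mu(j)\le\beta+\alpha\,\big(N(j+1)-N(j)\big)/T.\tag{5}$$
To see this, let $P$ be a component at time $j+1$. By Lemma 8(c), $\Phi(P)-\beta$ is at most $1/2$ or at most $\Phi(P')$ for a component $P'\subseteq P$ at time $j$. Without an event, $P'$ exists, is unique, and satisfies $|P\setminus P'|\le N(j+1)-N(j)$. With an event, even $|P|\le N(j+1)-N(j)$.

*Choice of $t$.* Let $t\in\{0,\dots,T\}$ minimize
$$\mu(j)-\frac j{10T}-\frac{N(j)}{30gT}.$$
Comparison with $j=0$ gives $\Phi([t])\le\mu(t)\le0.7$. Since $\Phi(H)\ge1$, we obtain $T-t\ge0.3/\beta\ge T/g^4$. For $1\le h\le T/g^6$, minimality and (5) give
$$\frac h{10T}+\frac{N(t+h)-N(t)}{30gT}\le\mu(t+h)-\mu(t)\le\beta h+\alpha\,\frac{N(t+h)-N(t)}T.$$
As $\alpha\le1/(60g)$, it follows that
$$\mu(t+h)\ge\mu(t)+\frac h{10T},\qquad N(t+h)-N(t)\le g^5h.\tag{6}$$
In particular, no event occurs in $(t,t+T/g^6]$.

*The sets.* Let $t':=t+g^9w$ and $t'':=t+g^{24}w$. Denote the components at time $t$ by $Q_s$. Let $P_s$, $P'_s$, and $U_s$ be the components containing $Q_s$ at times $L$, $t'$, and $t''$. Define
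$$A_s:=P'_s\cap[t],\qquad\Omega_s:=\{b\notin A_s:\omega(b,A_s)\ge\theta_{t'}\}.$$
By Lemma 8(b) and maximality of $P'_s$, the set $\Omega_s$ avoids $[t]$. The identity $\sum_b\omega(b,A_s)=T\psi(A_s)$ gives $|\Omega_s|\le4g^2T$. From (6), Lemma 8(c), and the absence of events, we obtain
$$|P_s\setminus Q_s|\le g^5w,\qquad|A_s\setminus Q_s|\le g^{14}w,\qquad\Phi(A_s)=\Phi(P_s\cap[t])=\Phi(Q_s).\tag{7}$$

Since $\mu(L)>1/2$, some $P_{s^*}$ has score $\mu(L)$. Draw an arc from $s$ to $s'$ if a translate of $Q_s$ lies in $P_{s'}$. The slots are the indices reachable from $s^*$. Then (a) holds, because translates of $Q_s$ are $\theta_L$-solid.

*Proof of (c).* By (7), $\mathrm{sc}(A_p)\le\mu(t)+w/(gT)$. By (6), $\mathrm{sc}(P_{s^*})\ge\mu(t)+w/(10T)$. Deleting a point lowers the score by at most $3g^3/T$. Thus, at least $w/(60g^3)$ points of $\sigma P_{s^*}$ lie outside $A_p$.

*Proof of (b).* By (7), $|\sigma P_s\setminus A_p|\le2g^5w$. For $b\in\sigma P_s$, Lemma 8(b) and (4) yield
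$$\omega(b,A_p)\ge\theta_L-4g^6w/T\ge\theta_{t'}.$$
This proves the first inclusion.

For the second, we show that $\sigma Q_s$ nearly fills $A_p$. By (7), $\mathrm{sc}(P_s)\le\mathrm{sc}(Q_s)+2\beta w$. Along an arc from $s$ to $s'$, we have $\mathrm{sc}(P_{s'})\ge\mathrm{sc}(Q_s)$. Hence, the scores of the sets $Q_s$, for slots $s$, all lie in $[\mu(L)-2g\beta w,\,\mu(L)]$. Moreover, $\Phi(Q_p)=\Phi(A_p)\ge\Phi(Q_s)-2\beta w$. Therefore,
$$|Q_p|-|Q_s|\le4g\beta wT/\alpha=8g^{19}w,$$
and thus $|A_p\setminus\sigma Q_s|\le g^{20}w$. For $b\in\Omega_p$, inequality (4) now gives
$$\omega(\sigma^{-1}(b),Q_s)\ge\theta_{t'}-2g^{21}w/T\ge\theta_{t''}.$$
If $\sigma^{-1}(b)\le L$, this point belongs to $U_s$ by Lemma 8(b). □

### 3.3 A random word

A *label* is a pair $(b,p)$, where $p$ is a slot and $b\in\Omega_p$. A *frame* is a pair $\varphi=(\sigma,p)$, where $\sigma\in\Gamma$ and $p$ is a slot. It assigns the label $(\sigma(j),p)$ to each position in
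$$R(\varphi):=\{j\in[L]:\sigma(j)\in\Omega_p\}.$$
Given a set $Z$ of labels, let $D(\varphi)\subseteq R(\varphi)$ consist of the positions whose label is in $Z$. Let $r:=15g$.

**Lemma 10** *There is a set $Z$ such that the following holds for all frames $\varphi,\varphi'$.*

(a) *If $|R(\varphi)|\ge r$, then $D(\varphi)$ contains one of the first $r$ elements of $R(\varphi)$.*

(b) *If $|R(\varphi)|\ge w/g^4$, then at least a quarter of $R(\varphi)$ lies outside $D(\varphi)$.*

(c) *If $D(\varphi)=_eD(\varphi')$, then $\varphi'$ assigns the same label as $\varphi$ to all but fewer than $r$ positions in $R(\varphi)\cap[e]$.*

*Proof* Choose $Z$ uniformly at random. There are at most $2^{2g}$ frames. For a fixed frame, (a) fails with probability at most $2^{-r}$, and (b) fails with probability at most $\exp(-w/(8g^4))$.

For (c), consider the first $r$ positions in $R(\varphi)$ to which $\varphi'$ assigns a different label or none. At each of them, $D(\varphi)$ and $D(\varphi')$ differ with probability $1/2$. Each label occurs at no more than two of these positions, so $r/3$ of the events are independent. Thus, (c) fails for a fixed pair with probability at most $2^{-5g}$. A union bound completes the proof. □

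Fix such a set $Z$. A frame $(\sigma,p)$ is *admissible for $s$* if $|\sigma Q_s\setminus A_p|\le2w$. In this case, $R(\varphi)\subseteq U_s$ by Proposition 9(b). Let $\varphi_s=(\sigma_s,p_s)$ be an admissible frame for $s$ that makes $[L]\setminus D(\varphi_s)$ lexicographically largest. Define
$$u:=[L]\setminus\bigcup_sD(\varphi_s),\qquad V:=[L]\cup\bigcup_s\sigma_s^{-1}\Omega_{p_s}.$$
The frame $(\mathrm{id},s)$ is admissible for $s$ and assigns no label within $[t]$. Hence, $[t]\subseteq u$. Lemma 10(a) gives $|R(\varphi_s)\cap[t]|<r$, and Proposition 9(b) then yields
$$|\sigma_sP_s\setminus A_{p_s}|\le r+w\le2w.\tag{8}$$

For a label $a=(b,p_s)$, write $j_s(a):=\sigma_s^{-1}(b)\in V$. If $j_s(a)\le L$, we say that *slot $s$ reads $a$ at time $j_s(a)$*. At each time, at most one slot reads a label. By Proposition 9(b,c) and Lemma 10(b), slot $s^*$ reads at least $w/(4g^4)$ labels outside $Z$.

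### 3.4 Copies in general position

A *configuration* is a finite nonempty multiset $Y$ of elements of $\Gamma$. We write $Yx:=\bigcup_{\gamma\in Y}\gamma x$. For another configuration $B$, we denote by $YB$ the multiset of all products. Define
$$F_\gamma(\sigma):=f_{\gamma[L]}(\sigma)+\mathbf 1_{\sigma H\cap\gamma V\ne\varnothing},\qquad\chi(Y):=\mathbb E\Big[\prod_{\gamma\in Y}(1+F_\gamma)-1-\sum_{\gamma\in Y}F_\gamma\Big].$$
Since $|V|\le5g^3T$, we have $\mathbb EF_\gamma\le2/\sqrt n$. Let $\xi:=T^{4/5}/n$. We call $Y$ *good* if
$$\chi(Y')\le(|Y'|-1)\,\xi\qquad\text{for all nonempty }Y'\subseteq Y.$$
This property is preserved by left multiplication and by passing to subconfigurations.

**Lemma 11** *Let $Y$ be good.*

(a) *The sets $\gamma V$, $\gamma\in Y$, are pairwise disjoint.*

(b) *If $\tau Q_s\subseteq Y[L]$, then $\tau Q_s\subseteq\gamma P_{s'}$ for a unique $\gamma\in Y$ and a unique slot $s'$.*

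(c) *Each translate of $H$ meets $\gamma V$ for at most $g+1$ members $\gamma\in Y$.*

(d) *Let $k|Y|\le T$, and let $\delta_1,\dots,\delta_k\in\Gamma$ be independent and uniform. Then $\bigcup_i\delta_iY$ is good with probability at least $1-9k^2|Y|^2/T^{4/5}$.*

*Proof* (a) A common point of $\gamma V$ and $\gamma'V$ gives $\chi(\{\gamma,\gamma'\})\ge T/n>\xi$.

(b) Let $Y'$ consist of the members whose copy of $[L]$ meets $\tau Q_s$. Then $|Y'|\le T$. If $|Y'|\ge2$, separating one copy from the others partitions $\tau Q_s$ with
$$\Delta\le\sqrt n\,\chi(Y')\le\sqrt n\,T\xi\le T^{-3}.$$
This contradicts solidity and (3). So $|Y'|=1$, and Proposition 9(a) applies.

(c) Let $Y'$ consist of the members in question. Again, $|Y'|\le T$. The product $\prod_{\gamma\in Y'}(1+F_\gamma)$ has mean at most $2$, and it is at least $2^{|Y'|}$ for some $\sigma$. Hence, $2^{|Y'|}\le2|\Gamma|$.

(d) Let $G_i:=\prod_{\gamma\in\delta_iY}(1+F_\gamma)-1$. For fixed $\sigma$, these random variables are independent, with a common mean $\bar G\le3|Y|/\sqrt n$. Thus,
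$$\chi^*:=\mathbb E\Big[\prod_i(1+G_i)-1-\sum_iG_i\Big]$$
has mean $(1+\bar G)^k-1-k\bar G\le9k^2|Y|^2/n$ over the choice of the $\delta_i$. By Markov's inequality, $\chi^*\le\xi$ with the stated probability. Suppose this holds, and let a subconfiguration $Y'$ have $q\ge2$ nonempty parts $Y'_i\subseteq\delta_iY$. Then
$$\chi(Y')\le\sum_i\chi(Y'_i)+\chi^*\le(|Y'|-q+1)\,\xi\le(|Y'|-1)\,\xi.$$
The case $q=1$ is clear. □

In the situation of (b), we say that $\tau$ *sends slot $s$ to $(\gamma,s')$*. The next result shows that, on a long interval, this assignment determines exactly where $\tau$ reads the labeled positions.

**Proposition 12** *There are times $t\le t_1<t_2\le L$, a slot which we call $1$, and a set $\mathcal L$ of at least $w/g^{10}$ labels outside $Z$ with the following properties. Slot $1$ reads each label of $\mathcal L$ during $(t_1,t_2]$, and it does so before any other slot. Moreover, for good $Y$, $x\subseteq Yu$, and $\tau\in\Gamma$:*

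(a) *$\tau^{-1}x\preceq_Lu$.*

(b) *Suppose $\tau^{-1}x=_{t_1}u$. Then $(\tau^{-1}x)\cap[t_2]\subseteq u$. If $\tau$ sends $s$ to $(\gamma,s')$ and $s$ reads $a$ during $(t_1,t_2]$, then $j_{s'}(a)$ is defined and*
$$\tau(j_s(a))=\gamma(j_{s'}(a)).\tag{9}$$

*Proof* For each slot $s$, define sets $J_s^1,\dots,J_s^r$ successively as follows. Let $R_i:=R(\varphi_s)\setminus\bigcup_{i'<i}J_s^{i'}$. A point belongs to $J_s^i$ if, for some $\rho\in\Gamma$, it is the first point of $R_i$ moved by $\rho$. At each such point, the pointwise stabilizer of the initial segment of $R_i$ shrinks, so $|J_s^i|\le g$.

Let $J$ consist of all sets $J_s^i$ and the first $r$ elements of each $R(\varphi_s)$. Then $|J|\le g^4$, and $J$ contains every reading time in $[t]$. At least $w/(4g^4)$ labels outside $Z$ are read. Classify them by the slot that reads them first and by the interval of $(t,L]\setminus J$ in which this happens. A largest class gives $\mathcal L$, slot $1$, and an interval $(t_1,t_2]$ disjoint from $J$.

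If $\tau^{-1}x$ does not contain $[t]$, then (a) is clear. Otherwise, $\tau$ sends each slot $s$ to some $(\gamma,s')$. By (8), the frame
$$\varphi'_s:=(\sigma_{s'}\gamma^{-1}\tau,\ p_{s'})$$
is admissible for $s$. If it assigns the label $a$ to $j$, then $\tau(j)=\gamma(j_{s'}(a))\in\gamma V$. For $a\in Z$, we have $j_{s'}(a)\notin u$, and hence $\tau(j)\notin x$ by Lemma 11(a). Therefore,
$$(\tau^{-1}x)\cap[L]\ \subseteq\ [L]\setminus\bigcup_sD(\varphi'_s)\ \preceq\ u.\tag{10}$$
The last comparison holds because the sets $U_s$ are disjoint and each $\varphi_s$ is optimal. This proves (a).

Under the assumption of (b), relation (10) forces $D(\varphi'_s)=_{t_1}D(\varphi_s)$ for all $s$. Suppose that $\varphi'_s$ does not assign the same label as $\varphi_s$ to some $j\in R(\varphi_s)\cap(t_1,t_2]$. If $p_{s'}\ne p_s$, the frames also disagree on the first $r$ elements of $R(\varphi_s)$. Otherwise, $\rho:=\sigma_s^{-1}\sigma_{s'}\gamma^{-1}\tau$ moves $j$. As $j\notin J$, it moves an earlier point in each of $J_s^1,\dots,J_s^r$.

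In both cases, we have found $r$ points of $J$ before $j$ on which the frames disagree. They lie in $[t_1]$, contradicting Lemma 10(c). Hence, the labels agree. This gives (9) and, with (10), the asserted inclusion. □

## 4 Embedding the hard polytope

We want to use the positions $j_1(a)$, $a\in\mathcal L$, as free variables. The obstacle is that other slots may read the same labels, and $\Gamma$ may exchange these slots. We first make the relevant slots read the labels in the same order. Afterwards, we isolate one of them.

Order $\mathcal L$ by the times $j_1(a)$, and write
$$\mathcal L(e,\ell):=\{a\in\mathcal L:e<j_1(a)\le\ell\}.$$
Recall that no slot reads a label of $\mathcal L(e,\ell)$ before time $e+1$. We say that slot $s$ *has* $a$ in a word $v\subseteq u$ if $j_s(a)\in v$.

### 4.1 Ordering the readings

**Lemma 13** *There are times $t_1\le t_3<t_4\le t_2$, a word $u_0\subseteq u\cap[t_4]$ with $u_0=_{t_1}u$, and a partition of the slots into* live *and* dead *ones such that:*

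(a) *$|\mathcal L(t_3,t_4)|\ge w/g^{11}$. Slot $1$ is live and has all these labels in $u_0$.*

(b) *Up to time $t_4$, each live slot reads an initial segment of $\mathcal L(t_3,t_4)$, in increasing order.*

(c) *$\tau^{-1}(Yu_0)\preceq_{t_4}u_0$ for all good $Y$ and all $\tau$.*

(d) *If $Y$ is good, $v\subseteq u$, and $\tau^{-1}(Yv)=_{t_3}v=_{t_3}u_0$, then $\tau$ sends no dead slot to a pair $(\gamma,1)$.*

*Proof* Start with $e=t_1$ and all slots live. A live slot *errs* if, by time $t_2$, it reads some $a'\in\mathcal L(e,t_2)$ without having read an earlier label $a\in\mathcal L(e,t_2)$. Slot $1$ never errs. At the first error, declare the slot dead, record the pair $\{a,a'\}$, set $e$ to the time of the error, and repeat. Slot $1$ has read both labels before the error, so the recorded pairs are disjoint.

The errors cut $(t_1,t_2]$ into at most $g$ intervals. One of them, $(t_3,t_4]$, contains at least $w/g^{11}$ of the times $j_1(a)$. Stop the procedure at time $t_3$. Obtain $u_0$ from $u\cap[t_4]$ as follows: whenever a slot reads both labels of a recorded pair, delete the position of the later reading. Then (a) and (b) hold, and no slot has both labels of a pair in $u_0$.

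Suppose that (c) fails, and let $j$ be the first position where the two words differ. By Proposition 12, $j>t_1$ and $j\in u$. So $j$ is the later reading of a recorded pair by some slot $s$. The word $\tau^{-1}(Yu_0)$ contains both readings. By (9), $\tau$ sends $s$ to some $(\gamma,s')$ where $s'$ has both labels in $u_0$, a contradiction.

For (d), let $s$ have died by reading $a'$. Then $j_s(a')\in u_0$ and $j_1(a')\notin u_0$, and both times are at most $t_3$. By (9), $s$ cannot be sent to $(\gamma,1)$. □

### 4.2 Isolating a slot

Let $\mathcal B$ be a set of good configurations containing $\{\mathrm{id}\}$. We call $Y$ *$\mathcal B$-good* if $YB$ is good for all $B\in\mathcal B$. A *stage* is a tuple $(\mathcal B,v,e,\ell)$ with $t_3\le e<\ell\le t_4$ such that

- $v\subseteq u\cap[\ell]$ and $v=_{t_3}u_0$,
- $\mathcal L(e,\ell)$ is nonempty, and slot $1$ has all its labels in $v$,
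- $v$ is *stable*: $\tau^{-1}(Yv)\preceq_\ell v$ for all $\mathcal B$-good $Y$ and all $\tau$.

By Lemma 13, $(\{\{\mathrm{id}\}\},u_0,t_3,t_4)$ is a stage.

**Lemma 14** *For every stage $(\mathcal B,v,e,\ell)$, there are a $\mathcal B$-good $Y$ with $|Y|\le g+1$ and a word $v'\subseteq Yv$ with $v'=_ev$ such that:*

(a) *$(\mathcal B',v',e,\ell)$ is a stage for $\mathcal B':=\{\{\mathrm{id}\}\}\cup\{YB:B\in\mathcal B\}$.*

(b) *Let $I$ be the set of slots that $\mathrm{id}$ sends to pairs $(\gamma,1)$, $\gamma\in Y$. Then $1\in I$, and all slots in $I$ are live. A slot that reads $a\in\mathcal L(e,\ell)$ by time $\ell$ has $a$ in $v'$ if and only if it belongs to $I$.*

*Proof* Obtain $v^\circ$ from $v$ by deleting all positions $j_s(a)$ with $s\ne1$ and $a\in\mathcal L(e,\ell)$. Let $v'$ be the lexicographically largest word $\tau^{-1}(Yv^\circ)\cap[\ell]$, over all $\mathcal B$-good $Y$ and all $\tau$. After left multiplication, we may assume $\tau=\mathrm{id}$. Discarding the members whose copy of $V$ misses $[\ell]$ gives $|Y|\le g+1$ by Lemma 11(c).

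Since $\{\mathrm{id}\}$ is $\mathcal B$-good and $v$ is stable, $v^\circ\preceq v'\preceq v$. The words $v^\circ$ and $v$ agree up to and including the first time $j_1(a)$, $a\in\mathcal L(e,\ell)$. Hence, $v'$ agrees with them up to this time. In $v^\circ$, only slot $1$ has labels of $\mathcal L(e,\ell)$, and it has all of them. Thus, (b) follows from (9) and Lemma 13(d). Proposition 12(b) gives $v'\subseteq u$.

Finally, if $Y'$ is $\mathcal B'$-good, then $Y'Y$ is $\mathcal B$-good and $Y'v'\subseteq Y'Yv^\circ$. So $v'$ is stable by its maximality. □

Let $m$ be the largest even integer not exceeding $T^{1/5}$. A *round* starts from a stage with $M:=|\mathcal L(e,\ell)|\ge2g(m+1)$. It applies Lemma 14 and then selects variables as follows.

Split the first $g(m+1)$ labels of $\mathcal L(e,\ell)$ into $g$ *packets* of $m+1$ consecutive labels. There are fewer than $g^2$ times at which a live slot finishes reading a packet. Hence, after slot $1$ has finished all packets, there is an interval $(e^*,\ell^*]\subseteq(e,\ell]$ without such a time for which
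$$|\mathcal L(e^*,\ell^*)|\ge M/g^3.$$
There are fewer than $g$ slots. So some packet $K=\{a_0<a_1<\dots<a_m\}$ is, at time $e^*$, not the first unfinished packet of any live slot. By Lemma 13(b), each live slot is of one of two kinds:

- it is *active*, that is, it has read all of $K$ by time $e^*$, or
- it reads no label of $K$ and no later label of $\mathcal L$ by time $\ell^*$.

Let $I^*$ be the set of active slots in $I$. Note that $1\in I^*$. For $y\in\{0,1\}^m$, define
$$v(y):=(v'\cap[\ell^*])\setminus\{j_s(a_q):s\in I^*,\ q\in[m],\ y_q=0\}.$$
In $v(\mathbf 1)$, the slots of $I^*$ have all labels of $K$, and the other slots have none. The label $a_0$ is never deleted.

**Lemma 15** *Let $Y$ be $\mathcal B'$-good, and let $y^\gamma\preceq y$ for all $\gamma\in Y$. Then $x:=\bigcup_{\gamma\in Y}\gamma\,v(y^\gamma)$ satisfies $\tau^{-1}x\preceq_{\ell^*}v(y)$ for all $\tau$.*

*Proof* Suppose otherwise, and let $j\in(\tau^{-1}x)\setminus v(y)$ be the first position where the words differ. By Proposition 12(a), $j>t_1$, so (9) applies. Let $\bar x:=Yv(\mathbf 1)\supseteq x$.

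Consider $s\in I^*$ with $j_s(a_0)<j$. Then $j_s(a_0)\in\tau^{-1}x$, so $\tau$ sends $s$ to some $(\gamma,s')$ with $s'\in I^*$. Hence, $\tau^{-1}\bar x$ contains all positions $j_s(a_q)$. Since $a_0$ is read first, it follows that $\tau^{-1}\bar x$ contains $v(\mathbf 1)\cap[j-1]$. It also contains $j$, so stability of $v'$ implies $j\in v(\mathbf 1)$.

Thus, $j=j_s(a_q)$ with $s\in I^*$ and $y_q=0$. Let $\tau$ send $s$ to $(\gamma,s')$. Slot $s$ reads $K$ in increasing order. By (9) and the choice of $j$, the vector $y^\gamma$ agrees with $y$ before position $q$, and $y^\gamma_q=1$. This contradicts $y^\gamma\preceq y$. □

A *tie* is a pair $(Y,\tau)$ such that $Y$ is $\mathcal B'$-good and $\tau^{-1}(Yv(\mathbf 0))=_{e^*}v(\mathbf 0)$. Applying (9) to $a_0$ shows two facts about a tie:

- An active slot is in $I^*$ if and only if it is sent to some $(\gamma,s')$ with $s'\in I^*$.
- Distinct slots of $I^*$ are sent to distinct pairs.

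The round *succeeds* if there are a tie $(Y,\tau)$ and $\gamma_0\in Y$ such that exactly one slot of $I^*$ is sent to a pair of the form $(\gamma_0,s')$.

**Lemma 16** *There is a successful round in which $\mathcal B'$ has at most $\log g+2$ members, each of size at most $(g+1)^{\log g+1}$.*

*Proof* Start with the stage given by Lemma 13. If a round fails, start the next one from $(\mathcal B',v(\mathbf 0),e^*,\ell^*)$. This is a stage by Lemma 15. We show that the new round at least halves $|I^*|$.

Let $Y$ be the configuration that Lemma 14 produces in the new round. Then $Yv(\mathbf 0)$ contains $v(\mathbf 0)\cap[e^*]$. By stability, $(Y,\mathrm{id})$ is a tie of the failed round.

A slot in the new set $I^*$ reads a label of $\mathcal L(e^*,\ell^*)$ by time $\ell^*$, so it was active in the failed round. It is sent to some $(\gamma,1)$, and therefore belongs to the old set $I^*$. As that round failed, a second slot of the old set is sent to $(\gamma,s')$ for some $s'\ne1$. Different slots of the new set have different members $\gamma$. This proves the halving.

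Since $1\le|I^*|<g$, there are at most $\log g+1$ rounds. By (2), each of them starts with $M\ge w/g^{11+3\log g}\ge2g(m+1)$, as required. The bounds on $\mathcal B'$ follow from Lemma 14. □

### 4.3 Proof of the main theorem

*Proof of Theorem 2* Take the round from Lemma 16, with tie $(Y,\tau)$ and member $\gamma_0$. Let $s_0$ be the unique slot of $I^*$ sent to a pair $(\gamma_0,s_1)$. By Lemma 11(c), we may discard the members whose copy of $V$ misses $\tau H$ and assume $|Y|\le g+1$. Then $|YB|\le T^{1/10}$ for all $B\in\mathcal B'$ by (2).

Apply Lemma 11(d) to each $YB$, using the same random elements $\delta_0,\dots,\delta_m$. The total failure probability is $O(T^{-1/5}\log g)$. Hence, these elements can be chosen such that
$$Y^*:=\delta_0Y\cup\dots\cup\delta_mY$$
is $\mathcal B'$-good. After left multiplication, $\delta_0\gamma_0=\mathrm{id}$. Let $\tau_h:=\delta_h\tau$. Call all members of $Y^*$ other than $\delta_1\gamma_0,\dots,\delta_m\gamma_0$ *basic*.

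Consider the face $\mathcal F$ of $\mathrm S^{e^*}(\Gamma)$ whose vertices $x$ satisfy
$$Y^*v(\mathbf 0)\subseteq x\subseteq Y^*v(\mathbf 1),\qquad\rho^{-1}x=_{e^*}x\quad\text{for all basic }\rho\text{ and for }\rho=\tau_0.$$
For $h\in\{0,\dots,m\}$ and $q\in[m]$, let $y^h_q$ be the coordinate of $x$ at the point $\delta_h\gamma_0(j_{s_1}(a_q))$.

*Claim* The projection of $\mathcal F$ onto $(y^0,\dots,y^m)$ is $M_m$.

*Proof (of claim)* By the definition of a tie and (9), the word $\tau_h^{-1}(Y^*v(\mathbf 1))$ contains $v(\mathbf 1)\cap[e^*]$. By stability, the two words agree on $[e^*]$. Thus, for every $x$ between $Y^*v(\mathbf 0)$ and $Y^*v(\mathbf 1)$, the first $e^*$ letters of $\tau_h^{-1}x$ agree with $v(\mathbf 0)$ outside the positions $j_s(a_q)$, $s\in I^*$, $q\in[m]$. At such a position, $\tau_h$ reads the point $\delta_h\gamma(j_{s'}(a_q))$, where $\tau$ sends $s$ to $(\gamma,s')$ and $s'\in I^*$.

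Let $x$ be a vertex of $\mathcal F$. If $s\ne s_0$, then $\gamma\ne\gamma_0$, so $\delta_h\gamma$ is basic. Since $j_{s'}(a_q)\le e^*$, the letter read is the coordinate of $x$ at $j_{s'}(a_q)$, which does not depend on $h$. Therefore, $\tau_h^{-1}x$ and $\tau_0^{-1}x$ can differ on $[e^*]$ only at
$$j_{s_0}(a_1)<\dots<j_{s_0}(a_m),$$
where they read $y^h$ and $y^0$, respectively. Now $\tau_0^{-1}x=_{e^*}x\succeq_{e^*}\tau_h^{-1}x$ implies $y^0\succeq y^h$.

Conversely, let $y^0\succeq y^h$ for all $h$. Define
$$x:=\bigcup_{\rho\text{ basic}}\rho\,v(y^0)\ \cup\ \bigcup_{h=1}^m\delta_h\gamma_0\,v(y^h).$$
By Lemma 11(a), $x=_{e^*}v(y^0)$, and every basic member reads this word on $[e^*]$. So does $\tau_0$, because all members of $\delta_0Y$ are basic. By Lemma 15, no element of $\Gamma$ reads a larger word. Hence, $x\in\mathcal F$, and $x$ projects to $(y^0,\dots,y^m)$. □

Lemmas 3 and 4 now give
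$$\mathrm{xc}(\mathrm S(\Gamma))\ge\frac{1.5^{m/2}}{|\Gamma|}-1.$$
Since $m\ge n^{1/50}/2$ and $\log|\Gamma|\le n^{1/100}$, this is at least $2^{n^{1/60}}$ for large $n$. □

## 5 Conclusions

For groups of polynomial order, lexicographic symmetry handling has a tractable IP-formulation [10]. We have shown that, for transitive groups of large degree, it never has a compact ideal one, even with additional variables and an arbitrary variable order. Among groups of quasi-polynomial order, orbit length alone decides whether some order permits a formulation of size $2^{n^{o(1)}}$.

Our results concern the exact convex hull of the lexicographic representatives. They do not rule out strong relaxations or other choices of representatives. We have not optimized the exponent $1/60$; by Proposition 5, it cannot exceed $1/2$.

The restriction on $|\Gamma|$ is used most heavily in Lemma 16, whose rounds lose a factor $g^{O(\log g)}$. It excludes the symmetric group acting on the edges of a complete graph, as well as independent row and column permutations of a square matrix. We leave open whether these symretopes are hard for every variable order. Settling the exceptions in Corollary 6(b) would complete the classification for primitive groups.
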